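\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\FIXED}{\mathrm{FIXED}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pack}{\texttt{Pack}}
\newcommand{\Spread}{\texttt{Spread}}

\begin{document}

\title{Universally Truthful Single-Parameter Auctions\\ from Contention Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrum allocation and many other packing problems are solved by randomized rounding of a linear program. Such algorithms give mechanisms that are truthful in expectation, but the known general routes to universal truthfulness lose a factor that grows with the instance. We remove this dependence for downward-closed problems in which each bidder has one private value for being served. If the problem has an efficiently solvable linear relaxation with an efficient $(1/r)$-balanced contention resolution scheme, then it has a polynomial-time universally truthful mechanism that approximates social welfare within $O(r^4)$ in expectation. The mechanism needs no prior, no bounds on the valuations, and no monotonicity of the scheme. More generally, any algorithm that verifies an integrality gap of $\alpha$ gives a ratio of $O(\alpha\gamma^3)$, where $\gamma$ is the factor by which independent sampling can reduce the value of the relaxation. In particular, we obtain constant-factor auctions for secondary spectrum usage in disk graphs and in the protocol model, with any number of channels and with paths of constantly many hops.
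\end{abstract}

\section{Introduction}

In a secondary spectrum market, the holder of a license sells local access to its channels. Nearby buyers interfere with each other, so the seller faces a hard packing problem whose weights are known only to the buyers. The standard algorithm for such problems solves a linear relaxation, samples each user independently according to the fractional solution, and then removes users until no conflict remains. The last step is called \emph{contention resolution}~\cite{CVZ}.

Lavi and Swamy~\cite{LS} showed how to turn algorithms of this kind into mechanisms that are \emph{truthful in expectation}. Their guarantee assumes that users are risk-neutral and cannot see the coins of the mechanism. A \emph{universally truthful} mechanism needs neither assumption, because it remains truthful after its coins are published. Hoefer and Kesselheim~\cite{HK} obtained universal truthfulness for every single-parameter packing problem by offering one random price to all users. With $n$ users this costs a factor of $O(\log n)$, even if the allocation problem has a constant-factor rounding algorithm. We ask whether randomized rounding can be made universally truthful at a cost that does not depend on the size of the market.

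\paragraph{Our Contribution}
The answer is yes. Throughout, each user has a single private value for being served, and the feasible sets of users are public and downward closed.

First, we give a general reduction from contention resolution to universal truthfulness. Suppose that a linear relaxation can be solved in polynomial time, and that a polynomial-time contention resolution scheme keeps each sampled user with probability at least $1/r$. Then there is a polynomial-time universally truthful $O(r^4)$-approximation (Corollary~\ref{cor:crs}). Thus every constant-factor scheme yields a constant-factor auction. To our knowledge, this is the first reduction of this generality whose loss is independent of both the number of users and the range of their valuations.

Second, the reduction can use an arbitrary algorithm that comes within a factor $\alpha$ of the fractional optimum, as in~\cite{LS}. The resulting ratio is $O(\alpha\gamma^3)$, where the \emph{sampling gap} $\gamma$ measures how much \emph{fractional} value is lost under independent sampling. If the sampling gap is $\gamma$ only after all capacities are multiplied by $\lambda$, the ratio is $O(\alpha(\gamma^3+\log\lambda))$ (Theorem~\ref{thm:main}).

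Third, for disk graphs and the protocol model, the reduction improves the ratio $O(\log n)$ of~\cite{HK} to $O(1)$. It also applies to multi-hop networks, to the SINR model in the plane, and to packing problems outside wireless networking. Our constants are large and we use general linear programming, so the contribution concerns what is possible in polynomial time.

The basic difficulty is that a winner who raises her bid changes the fractional solution. This may bring in a competitor who then displaces her. We prevent this by drawing a random \emph{cap} for each variable before solving the relaxation. The candidates for winning are the users whose variables reach their caps. A candidate who raises her bid changes nothing, so we may run any algorithm on the candidates.

However, the solution now depends on the caps, and the candidates are no longer an independent sample. The relaxation might put its mass exactly on the users who conflict with those at their caps. We therefore smooth the relaxation and shade all bids at random, so that a capped user resembles a user with a shaded bid. Conditioned on the solution, the candidates then form a \emph{determinantal point process}, and such a process can be thinned to an almost independent sample. The main part of the proof shows that the marginals of this process dominate a valuable fractional solution.

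\paragraph{Related Work}
Archer et al.~\cite{APTT} used randomized rounding to obtain truthfulness in expectation for single-parameter auctions with large supplies. Lavi and Swamy~\cite{LS} gave a general construction based on meta-rounding~\cite{CV}, which Hoefer, Kesselheim and V\"ocking~\cite{HKV} applied to spectrum auctions. In binary single-parameter domains, suitable payments strengthen truthfulness in expectation to truthfulness in stochastic dominance~\cite{HKVsd}. This covers all attitudes to risk, but does not allow the coins to be published. In general, a single-parameter rule that is truthful in expectation need not be a mixture of deterministic truthful rules~\cite{DFK}.

The closest earlier reductions are that of Hoefer and Kesselheim~\cite{HK} and that of Babaioff, Lavi and Pavlov~\cite{BLP}, whose loss is logarithmic in the range of the valuations. Neither needs a relaxation. Limits of black-box reductions are studied in~\cite{CIL,Suk}. Randomized clock auctions are universally truthful and achieve sublogarithmic ratios for all downward-closed problems~\cite{FGGS}. Recent work improves this to a doubly logarithmic bound and shows that no constant is possible for that class of auctions~\cite{Clock}. Deterministic monotone algorithms are known for particular packing problems~\cite{BKV,AGG}. Contention resolution and the related correlation gap yield posted-price mechanisms when the valuations come from a known prior~\cite{CHMS,Yan,FSZ}. We have no prior.

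We borrow several tools. Learning the scale of the bids from a discarded sample follows~\cite{DNS,HK}. Random perturbations were used for truthfulness in expectation in~\cite{DR}. The identities in Section~\ref{sec:large} are versions of the sampling lemma of~\cite{GW} and of the Markov property of stopping sets~\cite{Zuyev}. For determinantal processes see~\cite{KT}.

\paragraph{Outline}
Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:large} explains random caps in the simple case of large capacities. Section~\ref{sec:general} contains the general reduction, and Section~\ref{sec:apps} its applications. Section~\ref{sec:conclusion} lists open problems. Three technical lemmas are proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Network Model}
There is a set $\calN=\{1,\ldots,n\}$ of users. User $i$ has a private value $w_i\ge0$ for being served. An allocation may specify channels, powers or paths, and $\calW\subseteq 2^{\calN}$ denotes the family of sets of users that can be served together. Users can always be dropped from an allocation, so $\calW$ is downward closed. After deleting users who can never be served, $\calW$ contains all singletons. The social welfare of $W\in\calW$ is $w(W)=\sum_{i\in W}w_i$.

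We write $\one_S$ for the indicator vector of $S$, $u\circ v$ for the coordinatewise product, and $v|_S=v\circ\one_S$. For $x\in[0,1]^n$, the random set $R(x)$ contains each $i$ independently with probability $x_i$.

\paragraph{Relaxation and Rounding}
A \emph{relaxation} is a rational polytope $P\subseteq[0,1]^n$ that contains $\one_W$ for all $W\in\calW$, is closed under decreasing coordinates towards $0$, and allows linear optimization in polynomial time. Let $\Phi(v)=\max_{x\in P}v\cdot x$. Then $\Phi(w)$ is an upper bound on the optimal welfare.

We assume a polynomial-time algorithm $\Pack$ that \emph{verifies an integrality gap of $\alpha$}. That is, for every $v\ge0$ it returns an allocation whose set $W$ of served users satisfies $\Ex{v(W)}\ge\Phi(v)/\alpha$.

For a scale $\lambda\ge1$, define
\[
Q=\lambda P\cap[0,1]^n \qquad\text{and}\qquad h(v)=\max_{x\in Q}v\cdot x \quad (v\in\RR^n).
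\]
We say that $P$ has \emph{sampling gap $\gamma$ at scale $\lambda$} if
\begin{equation}
\label{eq:gap}
\Ex{h(v|_{R(x)})}\ \ge\ \frac{v\cdot x}{\gamma}\qquad\text{for all $x\in Q$ and $v\ge0$.}
\end{equation}
The main case is $\lambda=1$, where $Q=P$ and $h=\Phi$. The function $h$ is convex, nondecreasing, and $1$-Lipschitz in each coordinate, and $h\le\lambda\Phi$. Since singletons are feasible, we may assume $1\le\alpha,\gamma\le n$. The mechanism is given $\gamma$ and $\lambda$.

A \emph{$(1/r)$-balanced contention resolution scheme}~\cite{CVZ} receives $x\in P$ and $R(x)$. It returns an allocation that serves a subset of $R(x)$, such that each $i$ is served with overall probability at least $x_i/r$. A polynomial-time scheme provides both of our ingredients. Applied to an optimal $x$, it verifies an integrality gap of $r$. It also proves \eqref{eq:gap} with $\gamma=r$ and $\lambda=1$.

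\paragraph{Mechanism Design}
Each user submits a bid $b_i$, and her utility is the value she receives minus her payment. An allocation rule is \emph{monotone} if a winner still wins after raising her bid. A deterministic monotone rule is truthful if losers pay nothing and each winner pays the infimum of her winning bids~\cite{Myerson}. A mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins. In welfare bounds we assume $b=w$.

Our mechanisms compute a set $T$ of \emph{candidates}, possibly together with a vector of weights. We call this computation \emph{stable} if its output does not change when a candidate raises her bid. If the winners are a subset of $T$ chosen using only this output and the coins, then stability implies monotonicity. A winner then pays the infimum of the bids that make her a candidate. In our mechanisms this is a breakpoint of a parametric linear program, which binary search finds in polynomial time.

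To obtain stability, we always choose the lexicographically smallest optimal solution of a program. We call it the \emph{canonical} optimum.

\begin{lemma}
\label{lem:canonical}
Consider minimizing a continuous convex function over a polytope.
\begin{enumerate}
\item[(a)] Relaxing constraints that are not tight at the canonical optimum does not change it.
\item[(b)] If the goal is to maximize $b\cdot x$ and a constraint $x_i\le c_i$ is tight at the canonical optimum, then raising $b_i$ does not change it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that the relaxed program has a better point, or an equally good and lexicographically smaller one. The points on the segment towards it are also preferable to the old optimum, and those near the old optimum were already feasible.

(b) The old optimum gains at least as much as any other solution. So it stays optimal, and no other solution becomes optimal.
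\end{proof}

We treat drawing a real random variable as one step. Rounding these variables to polynomially many bits does not affect truthfulness. Its effect on welfare is negligible, since the optima of our linear programs are piecewise affine in the caps and shaded bids, with at most exponentially many pieces.

\section{Universally Truthful Rounding for Large Capacities}
\label{sec:large}

We start with a case in which random caps alone suffice. Let $A\in[0,1]^{m\times n}$ have no zero column, and let $W$ be feasible if $A\one_W\le C\one$. The relaxation is $P=\{x\in[0,1]^n\mid Ax\le C\one\}$. This is the regime of~\cite{APTT}. Price-learning algorithms such as~\cite{AWY} give related guarantees under their own capacity assumptions. Algorithm~\ref{alg:large} finds its allocation from a single linear program, whose variables may exceed $1$.

\begin{algorithm}[ht]
Draw independent caps $c_i$ from the exponential distribution with mean $1$\;
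Let $z$ be the canonical optimum of $\max\{b\cdot z\mid Az\le(1-\varepsilon)C\one,\ 0\le z\le c\}$\;
Set $T:=\{i\mid z_i=c_i\}$\;
Serve $T$ if it is feasible, and nobody otherwise\;
\caption{Rounding by random caps}
\label{alg:large}
\end{algorithm}

\begin{theorem}
\label{thm:large}
Algorithm~\ref{alg:large} is universally truthful. If $0<\varepsilon\le1/4$ and $C\ge8\varepsilon^{-2}\ln(2m/\varepsilon)$, its expected welfare is at least $(1-4\varepsilon)\Phi(w)$.
\end{theorem}

\begin{proof}
The computation of $T$ is stable by Lemma~\ref{lem:canonical}(b), which gives truthfulness.

For $\tau\subseteq\calN$, let $z^\tau$ be the canonical optimum when only the caps in $\tau$ are imposed. By Lemma~\ref{lem:canonical}(a), we have $T=\tau$ exactly if $z^\tau_i=c_i$ for $i\in\tau$ and $z^\tau_i<c_i$ for $i\notin\tau$. In that case $z=z^\tau$. Since $z^\tau$ depends only on the caps in $\tau$, the following holds by memorylessness. Given $T$ and $z$, the slacks $c_i-z_i$ for $i\notin T$ are independent and exponential with mean $1$. In particular, $1=\Ex{c_i}=\Ex{z_i}+\Prob{i\notin T}$, and so
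\[
\Ex{w(T)}=\Ex{w\cdot z}.
\]

Let $x\in P$ be optimal. The vector $(1-2\varepsilon)\,x\circ c$ is feasible for the capped program unless some row has $(A(x\circ c))_e>(1+\varepsilon)C$. For $t=\varepsilon/(1+\varepsilon)$,
\[
\Ex{\e^{t(A(x\circ c))_e}}=\prod_i(1-tA_{ei}x_i)^{-1}\le(1-t)^{-C}=(1+\varepsilon)^C .
\]
Hence such a row exists with probability at most $m\e^{-\varepsilon C}(1+\varepsilon)^C\le m\e^{-\varepsilon^2C/4}\le\varepsilon^2/4$. The variable $w\cdot(x\circ c)$ has mean $\Phi(w)$ and second moment at most $2\Phi(w)^2$. By Cauchy--Schwarz, $\Ex{w\cdot z}\ge(1-2\varepsilon)(1-\varepsilon)\Phi(w)\ge(1-3\varepsilon)\Phi(w)$.

It remains to bound the loss from infeasible sets $T$. Fix a row $e$, and let $y_e=(A\one_T)_e$ and $\theta_i=1+\varepsilon A_{ei}\ge(1+\varepsilon)^{A_{ei}}$. Conditioning on $T$ and $z$ gives
\[
1=\Ex{\prod_i\theta_i\e^{-(\theta_i-1)c_i}}=\Ex{\e^{-\varepsilon(Az)_e}\prod_{i\in T}\theta_i}\ge\e^{-\varepsilon(1-\varepsilon)C}\,\Ex{(1+\varepsilon)^{y_e}}.
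\]
Thus $\Ex{(1+\varepsilon)^{y_e-C}}\le\e^{-\varepsilon^2C/2}$. If $y=\max_ey_e>C$, then $(C/y)\one_T\in P$, and therefore $w(T)\le\Phi(w)y/C\le\Phi(w)(1+\varepsilon)^{y-C}$. The expected loss is at most $m\e^{-\varepsilon^2C/2}\Phi(w)\le\varepsilon\Phi(w)$.
\end{proof}

This proof controls each constraint separately. With small capacities, some constraints will be violated, and the candidates may be concentrated in exactly those constraints. We then need to understand the joint distribution of $T$.

\section{General Technique for Universally Truthful Rounding}
\label{sec:general}

Algorithm~\ref{alg:general} has two branches. It uses the parameters
\[
q=\frac1{16},\qquad \ell=2\cdot10^5\,\gamma,\qquad p_0=\frac{\e^{-\ell}}2,\qquad J=\left\lceil\log_2\frac{\lambda}{p_0}\right\rceil,\qquad \mu=\frac1{300\gamma n}.
\]

The first branch covers instances in which good fractional solutions need large coordinates. It imposes the same cap on all users and passes the candidates to a procedure $\Spread$. This procedure is a form of meta-rounding~\cite{CV} and does not see the bids.

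\begin{lemma}
\label{lem:spread}
There is a polynomial-time procedure $\Spread(T)$ that serves a feasible subset of $T$. If $t\one_T\in P$, it serves each $i\in T$ with probability at least $t/(4\alpha)$.
\end{lemma}

The second branch works with a smoothed value of the relaxation. Let $U_1,\ldots,U_n$ be independent with density $3(1-t)^2$ on $[0,1]$. For $u\ge0$, define
\[
f(u)=\Ex{h(U\circ u-\mu\one)}+\frac\mu2\|u\|_2^2 .
\]
One should think of $\nabla f(u)$ as the fractional solution for weights $u$. Given shaded bids $a$ and caps $c$, we minimize $f(u)-c\cdot u$ over $0\le u\le a$. This lowers the weight $u_i$ from $a_i$ just far enough to ensure $\partial_if(u)\le c_i$. The candidates are the users whose weights were lowered.

Stability requires an exact optimum. The mechanism therefore replaces $f$ by a convex piecewise linear function $\hat f$, which is sampled without looking at the bids. The next lemma lets us analyze $f$ instead.

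\begin{algorithm}[t]
Toss a fair coin\;
\eIf{it shows heads}{
Choose $j$ uniformly from $\{1,\ldots,J\}$\;
Let $x$ be the canonical optimum of $\max\{b\cdot x\mid x\in P,\ x\le2^{-j}\one\}$\;
Set $T_j:=\{i\mid x_i=2^{-j}\}$ and return $\Spread(T_j)$\;
}{
Choose $p\in[p_0,1/2]$ such that $\ln p$ is uniformly distributed\;
Put each user independently into $\FIXED$ with probability $p$, and otherwise into $\STAT$\;
Set $B:=\max_{i\in\STAT}b_i$; if $\STAT=\emptyset$ or $B=0$, serve nobody and stop\;
Draw independent $\xi_i$ uniformly from $[0,1]$ and independent exponential $c_i$ with rate $q$\;
Set $a_i:=\xi_i\min\{1,b_i/B\}$ for $i\in\FIXED$, and $a_i:=0$ for $i\in\STAT$\;
Let $\hat u$ be the canonical minimizer of $\hat f(u)-c\cdot u$ over $0\le u\le a$\;
Set $\hat T:=\{i\mid\hat u_i<a_i\}$\;
Return $\Pack(\hat u|_{\hat T})$, after dropping all users outside $\hat T$\;
}
\caption{Universally truthful rounding}
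\label{alg:general}
\end{algorithm}

\begin{lemma}
\label{lem:replace}
The function $\hat f$ can be sampled independently of the bids and the other coins so that the following holds. The vector $\hat u$ is computable in polynomial time. Moreover, let $u$ minimize $f(u)-c\cdot u$ over $0\le u\le a$, and let $T=\{i\mid u_i<a_i\}$. Then, for every choice of $\FIXED$ with $B>0$,
\[
\Ex{h(\hat u|_{\hat T})}\ge\Ex{h(u|_T)}-10^{-7}\gamma^{-3}.
\]
\end{lemma}

\begin{theorem}
\label{thm:truthful}
Algorithm~\ref{alg:general} is universally truthful and runs in polynomial time.
\end{theorem}

\begin{proof}
Fix all coins. The first branch is stable by Lemma~\ref{lem:canonical}(b). In the second branch, every candidate $i$ belongs to $\FIXED$, so she does not influence $B$. Raising her bid can only relax the constraint $u_i\le a_i$, which is not tight. By Lemma~\ref{lem:canonical}(a), neither $\hat u$ nor $\hat T$ changes. If she wins, she pays $B\hat u_i/\xi_i$. The running time follows from Lemmas~\ref{lem:spread} and~\ref{lem:replace} and the equivalence of optimization and separation~\cite{GLS}.
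\end{proof}

The welfare analysis needs two more lemmas. The first collects the effects of smoothing. Part (b) limits the influence of users on each other. Part (c) says that the share $\partial_if$ of a user either grows quickly with her weight, or was already substantial at smaller weights.

\begin{lemma}
\label{lem:smooth}
The function $f$ is twice continuously differentiable and $\mu$-strongly convex, and $f(0)=0$. Let $u\in[0,1]^n$ and $H=\nabla^2f(u)$.
\begin{enumerate}
\item[(a)] We have $0\le\partial_if(u)\le1$ and $\frac12\nabla f(u)\in Q$. Moreover, $\partial_if(u)=0$ if and only if $u_i=0$.
\item[(b)] For every $j$, we have $\sum_iu_i^2H_{ij}^2\le8\,\partial_jf(u)$.
\item[(c)] If $0<\Delta\le\frac25u_i$, then $\Delta H_{ii}\ge\partial_if(u)-\frac4\Delta\bigl(f(u)-f(u-\Delta\one_{\{i\}})\bigr)$.
\end{enumerate}
\end{lemma}

The second lemma transfers \eqref{eq:gap} from independent to determinantal samples. For a matrix $L$, let $L_\tau$ be the principal submatrix indexed by $\tau$, with $\det L_\emptyset=1$.

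\begin{lemma}
\label{lem:dpp}
Let $L$ be positive semidefinite, let $\Prob{T=\tau}$ be proportional to $\det L_\tau$, and let $\kappa_i=\Prob{i\in T}$. Then $\kappa_i\ge L_{ii}-(L^2)_{ii}$. For all $v\ge0$ and all $z\in Q$ with $z\le\kappa$,
\[
\Ex{h(v|_T)}\ge\frac{v\cdot z}{4\gamma^2}.
\]
\end{lemma}

\begin{proof}
We use the following standard fact~\cite[Section~2.2]{KT}. A random set has this distribution if and only if $\Prob{\tau\subseteq T}=\det M_\tau$ for all $\tau$, where $M=L(\Id+L)^{-1}$. The first claim follows from $M\succeq L-L^2$.

Let $\varepsilon=1/(2\gamma)$. Form $T'\subseteq T$ by keeping each $i$ independently with probability $\pi_i=\varepsilon z_i/\kappa_i\le\varepsilon$, where $0/0=0$. Then $\Prob{\tau\subseteq T'}=\det M'_\tau$ for $M'_{ij}=\sqrt{\pi_i\pi_j}\,M_{ij}$. The eigenvalues of $M'$ lie in $[0,\varepsilon]$. Hence $\Prob{T'=\tau}$ is proportional to $\det L'_\tau$, where
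\[
L'=M'(\Id-M')^{-1}\preceq\frac{M'}{1-\varepsilon}.
\]
Let $x=\varepsilon z/(1-\varepsilon)\in Q$. Since $L'$ is positive semidefinite, $\det L'_{\tau\cup\{i\}}\le L'_{ii}\det L'_\tau\le x_i\det L'_\tau$ for $i\notin\tau$. So, conditioned on the membership of any other users, $i$ belongs to $T'$ with probability at most $x_i$. Revealing the users one by one, we can couple the two sets such that $T'\subseteq R(x)$. By \eqref{eq:gap} and the Lipschitz property of $h$,
\[
\Ex{h(v|_{T'})}\ge\frac{v\cdot x}\gamma-v\cdot(x-\varepsilon z)=\frac{\varepsilon}{1-\varepsilon}\left(\frac1\gamma-\varepsilon\right)v\cdot z\ge\frac{v\cdot z}{4\gamma^2}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Let $P$ be a relaxation with sampling gap $\gamma$ at scale $\lambda$, and let $\Pack$ verify an integrality gap of $\alpha$. For all valuations $w\ge0$, the set $W$ served by Algorithm~\ref{alg:general} satisfies
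\[
\Ex{w(W)}=\Omega\left(\frac{1}{\alpha\,(\gamma^3+\log\lambda)}\right)\cdot\Phi(w).
\]
\end{theorem}

\begin{proof}
Write $\Phi=\Phi(w)$ and assume $\Phi>0$. Let $\Phi_j=\max\{w\cdot x\mid x\in P,\ x\le2^{-j}\one\}$, so that $\Phi_0=\Phi$.

\medskip\noindent
\textbf{Case 1: \boldmath$\Phi_J\le\Phi/2$.}
Let $x$ and $x'$ be the canonical optima for $\Phi_j$ and $\Phi_{j-1}$. Obtain $x''$ from $x'$ by truncating the coordinates in $T_j$ at $2^{-j}$. A short step from $x$ towards $x''$ respects all caps $2^{-j}$, so $w\cdot x''\le w\cdot x$. Hence $\Phi_{j-1}-\Phi_j\le2^{-j}w(T_j)$, and $\sum_{j=1}^J2^{-j}w(T_j)\ge\Phi/2$. Since $2^{-j}\one_{T_j}\in P$, Lemma~\ref{lem:spread} gives an expected welfare of at least $\Phi/(16\alpha J)$. This suffices because $J=O(\gamma+\log\lambda)$.

\medskip\noindent
\textbf{Case 2: \boldmath$\Phi_J>\Phi/2$.}
Let $i^\ast$ be a user of highest value. For every $p$, the mechanism takes the second branch and puts $i^\ast$ into $\STAT$ with probability at least $1/4$. At the cost of this factor, we analyze the second branch with $i^\ast$ placed in $\STAT$ and all other coins unchanged. We scale the values such that $B=w_{i^\ast}=1$. Then $\Phi\ge1$, and $a_i=\xi_iw_i$ for $i\in\FIXED$.

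Let $u$ and $T$ be as in Lemma~\ref{lem:replace}. We claim that
\begin{equation}
\label{eq:goal}
\Ex{h(u|_T)}\ge\frac{\lambda\Phi}{2\cdot10^6\,\gamma^3}.
\end{equation}
This implies the theorem. Indeed, $\hat u\le w$, so the expected welfare is at least $\Ex{\Phi(\hat u|_{\hat T})}/\alpha\ge\Ex{h(\hat u|_{\hat T})}/(\alpha\lambda)$. By \eqref{eq:goal} and Lemma~\ref{lem:replace}, this is $\Omega(\Phi/(\alpha\gamma^3))$. We prove \eqref{eq:goal} in four steps.

\medskip\noindent
\emph{Step 1: The candidates are determinantal.}
Fix $\FIXED$ and let $S=\{i\in\FIXED\mid w_i>0\}$. Users outside $S$ have $u_i=a_i=0$ and are not candidates. Almost surely $a_i,c_i>0$ for all $i\in S$. Then $u_i>0$ for $i\in S$, because $\partial_if$ vanishes at $u_i=0$. The optimality conditions, which are necessary and sufficient, are
\begin{equation}
\label{eq:kkt}
u_i<a_i,\ \ \partial_if(u)=c_i\quad(i\in T),\qquad\qquad u_i=a_i,\ \ \partial_if(u)\le c_i\quad(i\in S\setminus T).
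\end{equation}
Write $H=\nabla^2f(u)$ and $D_i=w_i-u_i$. Fix $\tau\subseteq S$ and the coordinates of $u$ outside $\tau$. By strong convexity, the map $(u_i)_{i\in\tau}\mapsto(\partial_if(u))_{i\in\tau}$ is injective and has Jacobian determinant $\det H_\tau>0$. We change variables from $(c_i)_{i\in\tau}$ to $(u_i)_{i\in\tau}$. By \eqref{eq:kkt}, the joint density of $u\in\prod_{i\in S}(0,w_i)$ and the event $T=\tau$ is
\[
\prod_{i\in S\setminus\tau}\frac{\e^{-q\partial_if(u)}}{w_i}\ \cdot\ \prod_{i\in\tau}\frac{D_i}{w_i}\,q\,\e^{-q\partial_if(u)}\ \cdot\ \det H_\tau
\ =\ \left(\prod_{i\in S}\frac{\e^{-q\partial_if(u)}}{w_i}\right)\det L_\tau ,
\]
where $L_{ij}=q\sqrt{D_iD_j}\,H_{ij}$ for $i,j\in S$. The first factor on the right does not depend on $\tau$. So, given $\FIXED$ and $u$, the set $T$ is distributed as in Lemma~\ref{lem:dpp}. Let $\kappa$ be its vector of conditional marginals.

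Set $K=100$ and $\delta=1/300$. Let $N=\{i\in S\mid u_i\ge(1-\delta)w_i\}$ be the set of users whose weights are near their values. Define
\[
z_i=\min\left\{\kappa_i,\ \frac qK\,\partial_if(u)\right\}\quad\text{for }i\in N,\qquad z_i=0\quad\text{otherwise}.
\]
The vector $z$ is determined by $\FIXED$ and $u$, and it lies in $Q$ by Lemma~\ref{lem:smooth}(a). Lemma~\ref{lem:dpp} with $v=u$ gives
\begin{equation}
\label{eq:z}
\Ex{h(u|_T)}\ge\frac{\Ex{u\cdot z}}{4\gamma^2}\ge\frac{\Ex{w\cdot z}}{8\gamma^2}.
\end{equation}
Let $m_i(u)=\min\{\partial_if(u),\,KD_iH_{ii}\}$. The first claim of Lemma~\ref{lem:dpp} gives
\begin{equation}
\label{eq:zi}
z_i\ge\frac qK\,m_i(u)-(L^2)_{ii}\qquad\text{for }i\in N.
\end{equation}

\medskip\noindent
\emph{Step 2: Individual users add little to the optimum.}
Define
\[
G=\min_{0\le u'\le a}\bigl(f(u')+c\cdot(a-u')\bigr),
\]
and let $F(p)$ be the expectation of $G$ for fixed $p$. The minimum is attained at $u$.

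Consider a user $i\ne i^\ast$ with $w_i>0$. Let $V_i(s)$ be the minimum of $f(u')+\sum_{j\ne i}c_j(a_j-u'_j)$ subject to $u'_i=s$ and $0\le u'_j\le a_j$ for $j\ne i$. Let $u^i(s)$ be the minimizer. Neither depends on the coins of user $i$. The function $V_i$ is convex. Keeping the other coordinates of $u^i(s)$ fixed shows that
\begin{equation}
\label{eq:envelope}
V_i(s+t)-V_i(s)\le f\bigl(u^i(s)+t\one_{\{i\}}\bigr)-f\bigl(u^i(s)\bigr)\qquad\text{for all }t\ge-s.
\end{equation}
Hence $V_i$ is differentiable, with $V_i'(s)=\partial_if(u^i(s))\in[0,1]$ for $0\le s\le w_i$. We have
\[
G=\min_{0\le s\le a_i}\bigl(V_i(s)+c_i(a_i-s)\bigr)\ge V_i(0),
\]
with equality $G=V_i(0)$ if $i\in\STAT$. If $c_i\ge1$, which has probability $\e^{-q}$, then $G=V_i(a_i)$ and $u=u^i(a_i)$. Summing over all such users, we define for fixed $p$
\[
X(p)=p\sum_i\Ex{\int_0^{w_i}V_i'(s)\,ds},\qquad Y(p)=p\sum_i\Ex{\int_0^{w_i}\Bigl(1-\frac s{w_i}\Bigr)V_i'(s)\,ds}.
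\]
We show that $X$ is always large and that $Y$ is small on average.

By \eqref{eq:kkt}, convexity and $f(0)=0$, we have $G=f(u)+\nabla f(u)\cdot(a-u)\le a\cdot\nabla f(u)\le w\cdot\nabla f(u)$. Furthermore, $\partial_if(u)=V_i'(u_i)\le V_i'(a_i)$ for $i\in S$, and $\partial_if(u)=0$ otherwise. Thus, for fixed $p$,
\begin{equation}
\label{eq:FX}
F(p)\le\Ex{w\cdot\nabla f(u)}\le X(p).
\end{equation}

Take an optimum for $\Phi_J$, multiply it by $\lambda$, and set coordinate $i^\ast$ to zero. The resulting vector $x\in Q$ satisfies $x\le p_0\one$ and $w\cdot x\ge\lambda\Phi/2-p_0\ge\lambda\Phi/3$. As $p\ge p_0$, we can couple $R(x)\subseteq\FIXED$. So $\Ex{h(w|_{\FIXED})}\ge\lambda\Phi/(3\gamma)$ by \eqref{eq:gap}.

Let $a'$ be $a$ restricted to the users with $c_i\ge1$. For every $U$, the Lipschitz property gives $h(U\circ a')\le h(U\circ u-\mu\one)+\mu n+c\cdot(a-u)$. Given $\FIXED$, the mean of $U\circ a'$ is $\frac18\e^{-q}\,w|_{\FIXED}$. Jensen's inequality now yields
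\begin{equation}
\label{eq:X}
X(p)\ge F(p)\ge\frac{\e^{-q}}8\cdot\frac{\lambda\Phi}{3\gamma}-\mu n\ge\frac{\lambda\Phi}{30\gamma}.
\end{equation}

Users join $\FIXED$ independently, so differentiating the polynomial $F$ gives the Margulis--Russo formula
\begin{align*}
F'(p)&=\sum_i\bigl(\Ex{G\mid i\in\FIXED}-\Ex{G\mid i\in\STAT}\bigr)\\
&\ge\e^{-q}\sum_i\Ex{V_i(\xi_iw_i)-V_i(0)}=\e^{-q}\,\frac{Y(p)}p.
\end{align*}
Also, $0\le G\le f(a)\le2\lambda\Phi$. Averaging over $p$, we get
\begin{equation}
\label{eq:Y}
\Ex{Y(p)}=\frac1\ell\int_{p_0}^{1/2}\frac{Y(p)}p\,dp\le\frac{\e^qF(1/2)}\ell\le\frac{3\lambda\Phi}\ell.
\end{equation}

\medskip\noindent
\emph{Step 3: The main term of \eqref{eq:zi}.}
Fix $p$ and a user $i$ as in Step 2. For $(1-\delta)w_i\le s<w_i$, put $\Delta=K(w_i-s)$. Then $\Delta\le w_i/3\le\frac25s$. Lemma~\ref{lem:smooth}(c) and \eqref{eq:envelope} with $t=-\Delta$ give
\[
m_i(u^i(s))\ge V_i'(s)-\frac4{K(w_i-s)}\int_{s-K(w_i-s)}^sV_i'(s')\,ds'.
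\]
We integrate over $s$. A fixed $s'$ appears in the inner integral only if $(w_i-s')/(K+1)\le w_i-s\le w_i-s'$. Its total coefficient is therefore at most $4\ln(K+1)/K\le1/4$. It follows that
\begin{align*}
\int_{(1-\delta)w_i}^{w_i}m_i(u^i(s))\,ds
&\ge\frac34\int_0^{w_i}V_i'(s)\,ds-\int_0^{(1-\delta)w_i}V_i'(s)\,ds\\
&\ge\frac34\int_0^{w_i}V_i'(s)\,ds-\frac1\delta\int_0^{w_i}\Bigl(1-\frac s{w_i}\Bigr)V_i'(s)\,ds.
\end{align*}
With probability $p\e^{-q}$, we have $i\in\FIXED$ and $c_i\ge1$. In that event $u=u^i(a_i)$, and $a_i$ is uniform on $[0,w_i]$. Since $m_i\ge0$ in all other events, we obtain
\begin{equation}
\label{eq:mainterm}
\Ex{\sum_{i\in N}w_im_i(u)}\ge\e^{-q}\Bigl(\frac34X(p)-300\,Y(p)\Bigr)\ge0.7\,X(p)-300\,Y(p).
\end{equation}

\medskip\noindent
\emph{Step 4: The error term of \eqref{eq:zi}.}
For $i\in N$, we have $w_iD_i\le\delta w_i^2\le u_i^2/(2K)$. For every $j\in S$, we have $D_j\le w_j$. By Lemma~\ref{lem:smooth}(b),
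\[
\sum_{i\in N}w_i(L^2)_{ii}=q^2\sum_{j\in S}D_j\sum_{i\in N}w_iD_iH_{ij}^2\le\frac{4q^2}K\,w\cdot\nabla f(u).
\]
Recall that $4q=1/4$. Combining this bound with \eqref{eq:zi}, \eqref{eq:FX} and \eqref{eq:mainterm}, we get for fixed $p$
\[
\Ex{w\cdot z}\ge\frac qK\bigl(0.45\,X(p)-300\,Y(p)\bigr).
\]
We average over $p$ and use \eqref{eq:X} and \eqref{eq:Y}:
\[
\Ex{w\cdot z}\ge\frac{\lambda\Phi}{1600}\left(\frac{0.015}\gamma-\frac{900}\ell\right)\ge\frac{\lambda\Phi}{160000\,\gamma}.
\]
Together with \eqref{eq:z}, this proves \eqref{eq:goal}.
\end{proof}

Taking $\alpha=\gamma=r$ and $\lambda=1$ gives the reduction announced in the introduction.

\begin{corollary}
\label{cor:crs}
Consider a downward-closed problem in which each user has one private value for being served. If it has a polynomial-time solvable relaxation with a polynomial-time $(1/r)$-balanced contention resolution scheme, then it has a polynomial-time universally truthful mechanism with approximation ratio $O(r^4)$.
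\end{corollary}

\section{Applications and Results}
\label{sec:apps}

A user can often be served in several ways, for example on different channels or paths. We call these her \emph{options}. They are public and listed explicitly, and she values all of them equally. The natural linear program has a variable $y_o\ge0$ for each option. We let $x_i\le1$ be the sum over the options of user $i$, and take $P$ to be the projection onto $x$.

\paragraph{Interference Models}
Suppose that each option has a nonnegative influence on the options of other users, and that two conditions hold. First, a choice of at most one option per user is feasible if each chosen option receives total influence less than $1$. Second, a feasible allocation puts total influence at most $\rho\ge1$ on every option, chosen or not.

The second condition defines the linear program. To resolve contention, let each sampled user $i$ pick option $o$ with probability $y_o/(2\rho x_i)$, and drop her if this option receives influence at least $1$. By Markov's inequality, this scheme is $1/(4\rho)$-balanced. Corollary~\ref{cor:crs} gives a ratio of $O(\rho^4)$.

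For example, take a conflict graph with a known ordering of inductive independence $\rho$. This means that no vertex has more than $\rho$ independent earlier neighbors. Let each user have influence $1$ on her later neighbors on the same channel. Then both conditions hold. Disk graphs and the protocol model have $\rho=O(1)$~\cite{HKV}, so we obtain constant ratios for any number of channels.

\paragraph{Power Control}
Consider the SINR model with unlimited power control in the plane, with a fixed threshold and a fixed path-loss exponent greater than $2$. Let $\Lambda$ be the ratio of the longest to the shortest link length. Halld\'orsson and Tonoyan~\cite{HT} construct a graph of constant inductive independence in which every independent set is feasible, and every feasible set splits into $O(\log^\ast\Lambda)$ independent sets. Our mechanism on this graph is a universally truthful $O(\log^\ast\Lambda)$-approximation for any number of channels.

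\paragraph{Secondary Networks}
In the model of Zhu, Li and Li~\cite{Zhu}, each user needs a path in her own network, with a channel on each link. Suppose that paths have at most $t$ hops, and that the conflict graph on the links has a known ordering of inductive independence $\rho$. The options are the paths with internally conflict-free channel assignments. Let $o'$ have influence $1$ on $o$ if a link of $o'$ is an earlier neighbor of a link of $o$ on the same channel. The two conditions above hold with $\rho t$ in place of $\rho$. For constant $\rho$ and $t$, there are polynomially many options and the ratio is constant.

\paragraph{General Packing Problems}
Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ} give efficient schemes of constant balance for matroids, for packing constraints of constant column sparsity, and for unit-demand routing on capacitated trees. They also show how to combine them. Thus any intersection of constantly many such constraints has a constant-factor universally truthful auction.

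The scale $\lambda$ is useful when the integrality gap is large. Consider constraints $Ay\le\one$, where each option has a column with entries in $[0,1]$, at most $d\ge4$ of them nonzero. Let $\lambda=3\ln(2d)$. A point $x\in Q$ comes from a vector $y$ with $Ay\le\lambda\one$. Let each $i\in R(x)$ pick option $o$ with probability $y_o/x_i$. Drop her if the other users put load more than $2\lambda$ on one of the rows that this option uses. By a Chernoff bound, this has probability at most $d\e^{-\lambda/3}=1/2$. The remaining options put load at most $3\lambda$ on each row, so the sampling gap at scale $\lambda$ is at most $6$. By Theorem~\ref{thm:main}, any algorithm that verifies an integrality gap of $\alpha$ for this program gives a universally truthful $O(\alpha\log\log d)$-approximation.

\section{Conclusion}
\label{sec:conclusion}

For single-parameter packing problems with a solvable relaxation, constant-factor contention resolution is enough to obtain a constant-factor universally truthful auction. The designer of the rounding algorithm does not have to consider incentives, and the auctioneer can publish all coins before collecting bids.

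We do not know whether the ratio $O(r^4)$ can be reduced to $O(r)$, or whether some dependence on the sampling gap is necessary. The multi-parameter question raised in~\cite{HK} is also outside the reach of our argument. A user who values her options differently may want to influence the solution even after she has reached her cap.

\appendix
\section{Appendix}
\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Since $\frac1n\one_T\in P$, we may assume $t\ge1/n$. Then $\beta=t/\alpha\ge1/n^2$.

Run $k=\lceil4n^2\ln(2n)\rceil$ rounds. In each round, call $\Pack(v)$ and drop all users outside $T$. Here $v_i=2^{-k_i}$ for $i\in T$, where $k_i$ counts the earlier rounds that served $i$, and $v_i=0$ otherwise. Since $\Phi(v)\ge t\,v(T)$, each round multiplies $v(T)$ by at most $1-\beta/2$ in expectation. After all rounds, Jensen's inequality gives $2^{-\Ex{k_i}}\le n\e^{-\beta k/2}$. Hence $\Ex{k_i}\ge\beta k/2-\ln n\ge\beta k/4$. Return the allocation of a uniformly random round.
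\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $f_0(u)=\Ex{h(U\circ u-\mu\one)}$. This function is convex and $f_0(0)=0$, which gives strong convexity of $f$ and $f(0)=0$. Since $Q$ is closed under decreasing coordinates, $f_0$ does not depend on $u_i$ as long as $u_i\le\mu$. It therefore suffices to prove differentiability for $u>0$, and all bounds extend to the boundary by continuity.

Let $x(v)=\nabla h(v-\mu\one)$. This gradient exists almost everywhere and lies in $Q$. Let $\varphi(t)=3\max\{0,1-t\}^2$. Then
\begin{equation}
\label{eq:y}
y_j:=\partial_jf_0(u)=\Ex{U_j\,x_j(U\circ u)}=\int_{v\ge0}\frac{v_j}{u_j}\,x_j(v)\prod_i\frac{\varphi(v_i/u_i)}{u_i}\,dv .
\end{equation}
The function $\varphi$ is continuously differentiable on $[0,\infty)$ and has bounded support. So the last integral is continuously differentiable in $u$.

(a) We have $\nabla f(u)=y+\mu u$, where $y\in Q$ and $0\le y_j\le\Ex{U_j}=1/4$. Also $\mu u\in Q$, because $\mu\le1/n$ and $Q$ contains the unit vectors. Finally, $y_j=0$ if $u_j<\mu$. These facts give (a).

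(b) Let $\sigma(t)=-1-t\varphi'(t)/\varphi(t)=-1+2t/(1-t)$. Direct integration gives $\Ex{\sigma(U_i)}=0$ and $\Ex{\sigma(U_i)^2}=3$. Put $Z=U_j\,x_j(U\circ u)\in[0,1]$. Differentiating \eqref{eq:y}, we get
\[
u_iH_{ij}=\Ex{Z\sigma(U_i)}\quad(i\ne j),\qquad u_jH_{jj}=\Ex{Z\sigma(U_j)}-y_j+\mu u_j .
\]
The variables $\sigma(U_i)/\sqrt3$ are orthonormal. By Bessel's inequality,
\[
\sum_i\Ex{Z\sigma(U_i)}^2\le3\,\Ex{Z^2}\le3y_j\le3\,\partial_jf(u).
\]
Furthermore, $|\mu u_j-y_j|\le\partial_jf(u)\le\sqrt{\partial_jf(u)}$. The triangle inequality and $(\sqrt3+1)^2\le8$ give (b).

(c) Fix all coordinates except $s=u_i$. As a function of its $i$th argument, the expectation of $h(\,\cdot-\mu\one)$ over the other coordinates of $U\circ u$ is convex, $1$-Lipschitz, and constant on $[0,\mu]$. Its derivative is thus the distribution function of a finite measure $\nu$ on $[\mu,\infty)$. Consequently,
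\[
\partial_if=\mu s+\int g_\theta(s)\,d\nu(\theta),
\]
where $g_\theta(s)=0$ for $s\le\theta$, and for $s>\theta$,
\[
g_\theta(s)=\int_{\theta/s}^1t\varphi(t)\,dt=\frac14\Bigl(1-\frac\theta s\Bigr)^3\Bigl(1+\frac{3\theta}s\Bigr).
\]
By linearity, it suffices to prove
\begin{equation}
\label{eq:onedim}
\Delta\,g'(s)+\frac4\Delta\int_0^\Delta g(s-t)\,dt\ge g(s)
\end{equation}
for $g(s)=\mu s$ and for each $g=g_\theta$. Both terms on the left are nonnegative. For $g(s)=\mu s$, the second term is already at least $g(s)$. For $g=g_\theta$ with $s\le\theta$, there is nothing to prove. Two cases remain.

If $0<s-\theta\le\Delta$, then $\theta/s\ge3/5$. Hence
\[
g_\theta'(s)=\frac3s\Bigl(\frac\theta s\Bigr)^2\Bigl(1-\frac\theta s\Bigr)^2\ge\frac1s\Bigl(1-\frac\theta s\Bigr)^2,
\]
and $\Delta\,g_\theta'(s)\ge(1-\theta/s)^3\ge g_\theta(s)$.

If $s-\theta>\Delta$, then for $0\le t\le\Delta$,
\[
g_\theta(s-t)\ge\Bigl(\frac{s-t-\theta}{s-\theta}\Bigr)^3g_\theta(s)\ge\Bigl(1-\frac t\Delta\Bigr)^3g_\theta(s).
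\]
So the second term of \eqref{eq:onedim} is at least $g_\theta(s)$.
\end{proof}

\subsection{Replacing the Smoothed Relaxation by a Linear Program}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Let $\zeta=10^{-8}/(n\gamma^3)$ and $\eta=\mu\zeta^2/4$. Both are inverse polynomial in $n$. To define $\hat f$, replace the expectation in $f$ by an average over independent samples of $U$. Also replace each term $\mu u_i^2/2$ by its linear interpolation on a grid of spacing at most $\eta/n$.

On $[0,1]^n$, the function $u\mapsto h(U\circ u-\mu\one)$ takes values in $[0,n]$ and is $1$-Lipschitz in each coordinate. Apply Hoeffding's inequality with a union bound over a grid of spacing $\eta/(10n)$. With $O(n^3\eta^{-2}\log(n/\eta))$ samples, we get $|\hat f-f|\le\eta$ on all of $[0,1]^n$ with probability at least $1-\eta$.

The function $\hat f$ is always convex and piecewise linear. Its values and subgradients are found by linear optimization over $Q$. So the canonical minimizer can be computed exactly in polynomial time~\cite{GLS}.

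Suppose that $|\hat f-f|\le\eta$. Then $\hat u$ is within $2\eta$ of optimal for the objective $f(u)-c\cdot u$. Strong convexity gives $\frac\mu2\|\hat u-u\|_2^2\le2\eta$, that is, $\|\hat u-u\|_2\le\zeta$. Thus $\hat T$ contains all users of $T$ except possibly those in $E=\{i\mid0<a_i-u_i\le\zeta\}$, and
\[
h(\hat u|_{\hat T})\ge h(u|_T)-n\zeta-u(E).
\]
Fix $i\in\FIXED$ with $\bar a_i=\min\{1,b_i/B\}>0$, and fix all coins except $\xi_i$. By Lemma~\ref{lem:canonical}(a), the weight $u_i$ is the same for all values of $a_i$ that put $i$ into $T$. Since $a_i$ is uniform on $[0,\bar a_i]$, we have $\Prob{i\in E}\le\zeta/\bar a_i$. As $u_i\le\bar a_i$, it follows that $\Ex{u(E)}\le n\zeta$. The event that $\hat f$ is inaccurate costs at most $n\eta\le n\zeta$ more. The total loss is at most $3n\zeta\le10^{-7}\gamma^{-3}$.
\end{proof}

\end{document}
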